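# On the Set-Covering Polytope: Generating all minimal valid inequalities with coefficients in $\{0,1,\dots,k\}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saxena matched the minimal valid inequalities of the set-covering polytope that have right hand side 3 and a given support with certain independent dominating sets of a hypergraph. The resulting procedure tries the supports one at a time, and can take exponential time when there are few inequalities. For every right hand side $k$, we give a one-one correspondence between all minimal valid inequalities with integral coefficients and the leaves of a tree without dead ends. For fixed $k\ge2$ and an $m\times n$ matrix, it lists these $\mu$ inequalities in time $O(m^2n^{2k}\mu^{k-1})$ and polynomial space. Lower bounds on the coefficients may also be imposed. Under the Strong Exponential Time Hypothesis, the exponent $k-1$ is optimal for $k=3$, and for every $k\ge3$ when lower bounds are allowed. A second procedure lists all minimal inequalities with right hand side at most $k$ in time cubic in their number, with $k$ part of the input. Finally, it is NP-complete to decide whether some minimal inequality has a prescribed support (fixed $k\ge3$), or defines a facet that is not a row (fixed $k\ge2$).

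*Key words*: set covering, minimal valid inequalities, facets, enumeration, generator tree.

# 1 Introduction

An $m\times n$ matrix $A$ of zeros and ones defines the set-covering problem

$$\min\{cx \mid Ax\ge\mathbf 1,\ x\in\{0,1\}^n\}.$$

We write $P_I(A)$ for the convex hull of its feasible points, and ask how to produce all minimal valid inequalities $\alpha x\ge k$ of $P_I(A)$ with coefficients in $\{0,\dots,k\}$.

Balas and Ng [1] showed that for $k=2$ such an inequality is determined by its support. The case $k=3$ was taken up by Sánchez-García, Sobrón and Vitoriano [15] and by Saxena [16]. The central result of [16], Theorem 3.4, identifies the minimal inequalities on one support with constrained independent dominating sets of a generator hypergraph. Saxena's procedure *GenIneq* obtains all of them by running through the possible supports. Its cost is not controlled by its output. If $A$ has $m$ pairwise disjoint rows, there are $2^m-1$ supports to try, but the only minimal inequalities are the $\binom{m+2}{3}$ sums of three rows.

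Later work goes in two directions. Bienstock and Zuckerberg [3] and Fiorini, Huynh and Weltge [7] construct, for fixed $k$, extended formulations of polynomial size that imply all these inequalities without listing them. Boros et al. [4] list the minimal integer solutions of an explicitly given monotone system, in incremental polynomial time if each constraint has boundedly many nonzeros. Our vectors $\alpha$ are the minimal solutions of a monotone system with one constraint per cover. That system is given only implicitly, and its constraints can be exponentially many and arbitrarily long. We know of no earlier output-polynomial algorithm for our problem, even for $k=2$.

## 1.1 Definitions and Notations

Let $[i]=\{1,\dots,i\}$ and let $N=[n]$ index the columns. We regard a row as a subset of $N$ and a matrix as a family of rows. The input matrix has at least one row and no empty row. A *cover* is a set meeting every row. A row *avoids* $X$ if it is disjoint from $X$, and $A-i$ denotes the family of rows avoiding column $i$.

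We write $\chi^X$ for the incidence vector of $X$, $e_j$ for a unit vector, and $\vee$ for the componentwise maximum. For $\alpha\in\mathbb Z^n_+$, the *weight* of $X$ is $\alpha(X)=\sum_{j\in X}\alpha_j$, and $Sup(\alpha)$ is the support. The vector $\alpha$ is *$k$-valid* if every cover has weight at least $k$. With $\operatorname{Min}$ denoting the set of componentwise minimal elements, put

$$\mathcal M_k^A(\ell)=\operatorname{Min}\{\alpha\in\mathbb Z_+^n\mid \alpha\text{ is $k$-valid},\ \alpha\ge\ell\},\qquad \mathcal M^A_k=\mathcal M_k^A(\mathbf 0).$$

The set $\mathcal M_k^A$ is the family of minimal valid inequalities of [1, 16]. To *reduce* a vector within an upward closed set is to lower its coordinates $1,\dots,n$ in turn, each as far as the set allows. The result is a minimal element of the set.

The Strong Exponential Time Hypothesis (SETH) states that for every $\delta>0$ there is a $w$ such that $w$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$. All algorithms are deterministic.

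## 1.2 Main Results

*Section 2* collects elementary criteria. *Section 3* identifies $\mathcal M_k^A(\ell)$ with the leaves of a *generator tree* (*Theorem 3.2*). This correspondence holds for every $k$ and treats all supports together.

*Section 4* derives our main result, *Theorem 4.1*. For fixed $k\ge2$, the $\mu$ members of $\mathcal M_k^A(\ell)$ can be listed in time $O(m^2n^{2k}\mu^{k-1})$ and polynomial space. *Theorem 4.4* lists $\mathcal M_1^A,\dots,\mathcal M_k^A$ together in time cubic in their total size, for arbitrary $k$.

*Section 5* gives the limits. Unless P = NP, there is no output-polynomial algorithm for the inequalities with a prescribed support when $k\ge3$, or for the facets alone when $k\ge2$. Under SETH, the quadratic bound for Saxena's family $\mathcal M_3^A$ is optimal, and so is the exponent $k-1$ for $\mathcal M_k^A(\ell)$ (*Theorem 5.3*). We leave open the best exponent when $k\ge4$ and $\ell=\mathbf 0$.

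# 2 Valid Inequalities and Facets with coefficients in $\{0,\dots,k\}$

The facts in this section are known or routine.

**Lemma 2.1** *A vector $\alpha\in\mathbb Z_+^n$ is $k$-valid if and only if every $X\subseteq N$ with $\alpha(X)<k$ is avoided by a row contained in $Sup(\alpha)$.*

**Proof:** If no such row avoids $X$, then $X\cup(N\setminus Sup(\alpha))$ is a cover of weight less than $k$. Conversely, a cover of weight less than $k$ is avoided by no row. ■

It suffices to test sets $X\subseteq Sup(\alpha)$, and these have fewer than $k$ elements.

**Lemma 2.2** (cf. [1, 16]) *Let $k\in\{2,3\}$, $\alpha\in\mathcal M_k^A$ and $U=Sup(\alpha)$. Then $U$ is the union of the rows contained in $U$, and $\alpha_j=k$ exactly on their intersection. If $k=3$, then $J_1=\{j\mid\alpha_j=1\}$ is a maximal subset of $U$ in which any two columns, equal or not, are avoided by a common row contained in $U$.*

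**Proof:** Apply *Lemma 2.1*. A column in none of these rows can be given coefficient 0. A column in all of them needs coefficient $k$, and any other column needs at most $k-1$. For $k=3$, validity gives the stated property of $J_1$. A column that could be added to $J_1$ could have its coefficient lowered to 1. ■

**Lemma 2.3** (cf. [16, Theorem 2.6]) *Let $P_I(A)$ be full-dimensional, and let $\alpha$ be $k$-valid with support $U$, where $k\ge1$. Call $C\subseteq U$ tight if $\alpha(C)=k$ and $C$ meets every row contained in $U$. Then $\alpha x\ge k$ defines a facet if and only if*

1. *the incidence vectors of the tight sets span $\mathbb R^U$, and*
2. *for each $j\notin U$ there is a tight $C$ such that $C\cup(N\setminus(U\cup\{j\}))$ is a cover.*

**Proof:** The inequality defines a facet exactly when the covers of weight $k$ span $\mathbb R^n$. Condition 2 puts every $e_j$ with $j\notin U$ in their span, and condition 1 supplies the rest. Conversely, condition 1 follows by projection. If condition 2 fails, the face also lies in the hyperplane $x_j=1$. ■

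For fixed $k$, validity, minimality and the facet property can thus be tested in polynomial time.

# 3 The Generator Tree

We impose the condition of *Lemma 2.1* one column at a time. For $0\le i\le n$, let $\mathcal V_i(A,k)$ consist of the $\alpha\in\mathbb Z_+^n$ such that

$$\text{every } X\subseteq[i] \text{ with } \alpha(X)<k \text{ is avoided by a row contained in } Sup(\alpha).$$

Only $X$ is confined to $[i]$, and the row may use any column. Put

$$\mathcal G_i(A,k,\ell)=\operatorname{Min}\{\alpha\in\mathcal V_i(A,k)\mid\alpha\ge\ell\}.$$

Here $A$ may have no rows, and for $k\le0$ we have $\mathcal G_i=\{\ell\}$. From now on let $k\ge1$, and omit the arguments when they are $A,k,\ell$.

The sets $\mathcal V_i$ are upward closed and decrease with $i$. Every $\alpha\in\mathcal G_i$ has $\alpha_j\le\max(k,\ell_j)$ for all $j$. The first and last levels are

$$\mathcal G_0=\operatorname{Min}\{\ell\vee\chi^R\mid R\in A\},\qquad \mathcal G_n=\mathcal M_k^A(\ell).$$

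Membership in $\mathcal V_{i-1}$ depends on $\alpha_i$ only through whether $\alpha_i=0$. Separating the sets $X$ that contain $i$ from the others gives

$$\alpha\in\mathcal V_i\iff \alpha\in\mathcal V_{i-1}\ \text{ and }\ \alpha\in\mathcal V_{i-1}(A-i,\,k-\alpha_i).\tag{3.1}$$

The last condition is void if $\alpha_i\ge k$. If $\alpha_i=0$ it follows from $\alpha\in\mathcal V_{i-1}$, because every row inside the support then avoids $i$. So it matters only when its right hand side is *smaller* than $k$, which makes an induction on $k$ possible.

For $\beta\in\mathcal G_{i-1}$ and $\max(\beta_i,1)\le s\le\max(\beta_i,k)$, let $\beta^s$ be $\beta$ with its $i$th entry replaced by $s$. Define

$$\mathcal D(\beta,s)=\mathcal G_{i-1}(A-i,\,k-s,\,\beta^s).$$

Membership in $\mathcal V_{i-1}(A-i,k-s)$ does not depend on the $i$th entry at all. Hence (3.1) gives

$$\mathcal D(\beta,s)=\operatorname{Min}\{\alpha\in\mathcal V_i\mid\alpha\ge\beta^s,\ \alpha_i=s\}.\tag{3.2}$$

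The *candidates* of $\beta$ are the members of the sets $\mathcal D(\beta,s)$, together with $\beta$ itself if $\beta_i=0$. No candidate occurs twice in this description.

**Lemma 3.1** *Let $\beta\in\mathcal G_{i-1}$.*

1. *Every $\alpha\in\mathcal G_i$ with $\alpha\ge\beta$ is a candidate of $\beta$.*
2. *Obtain $\beta^+$ by raising $\beta_i$ by the least amount, possibly zero, that gives a member of $\mathcal V_i$. Then $\beta^+\in\mathcal G_i$, and $\beta$ is the only member of $\mathcal G_{i-1}$ below $\beta^+$.*
3. *Reduction within $\{\alpha\in\mathcal V_i\mid\alpha\ge\ell\}$ maps each $\mathcal D(\beta,s)$ injectively into $\mathcal G_i$.*

**Proof:** (1) If $\alpha_i=0$, then $\beta_i=0$, so $\beta\in\mathcal V_i$ and $\alpha=\beta$. Otherwise $\alpha\in\mathcal D(\beta,\alpha_i)$ by (3.2).

(2) By (3.1), $\beta^+$ exists, and it equals $\beta$ if $\beta_i=0$. Suppose $\gamma\in\mathcal V_{i-1}$ and $\ell\le\gamma\le\beta^+$. Replacing $\gamma_i$ by $\min(\gamma_i,\beta_i)$ does not change the support. It therefore gives a member of $\mathcal V_{i-1}$ between $\ell$ and $\beta$, which must be $\beta$. Thus $\gamma$ agrees with $\beta$ outside $i$, and $\gamma_i\ge\beta_i$. If $\gamma\in\mathcal G_{i-1}$ this forces $\gamma=\beta$. If $\gamma\in\mathcal V_i$ it forces $\gamma=\beta^+$.

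(3) Let $\delta\in\mathcal D(\beta,s)$ reduce to $\alpha$. The vector $\alpha\vee\beta^s$ lies in $\mathcal V_i$, has $i$th entry $s$, and is at most $\delta$. By (3.2) it equals $\delta$. So $\alpha$ determines $\delta$. ■

The *generator tree* of depth $h\le n$ has a root followed by the levels $\mathcal G_0,\dots,\mathcal G_h$. For $i\ge1$, the parent of $\alpha\in\mathcal G_i$ is its reduction within $\{\gamma\in\mathcal V_{i-1}\mid\gamma\ge\ell\}$.

**Theorem 3.2** *In the generator tree of depth $h$, every node on a level $i<h$ has a child, and all its children are among its candidates. Every level, and every set $\mathcal D(\beta,s)$ supplying these candidates, has at most $|\mathcal G_h|$ elements. In particular, the leaves of the tree of depth $n$ correspond one-one to the members of $\mathcal M_k^A(\ell)$.*

**Proof:** By part 2 of *Lemma 3.1*, $\beta^+$ is a child of $\beta$. Hence $|\mathcal G_0|\le\dots\le|\mathcal G_h|$. Parts 1 and 3 give the other assertions. ■

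As an example, take the rows $\{1,2\},\{1,3\},\{2,3\}$ with $k=2$ and $\ell=\mathbf 0$. The levels are

$$\{110,101,011\},\quad\{210,201,011\},\quad\{220,201,021,111\},\quad\{220,202,022,111\}.$$

The only branching below the root is at $011\in\mathcal G_1$. One child raises the second coefficient. The other adds the row $\{1,3\}$ to the support and yields the facet $x_1+x_2+x_3\ge2$.

**Remark 3.3** Let $k=3$, keep only the rows inside a set $U$, and take $\ell=\chi^U$. The leaves are then the residual minimal inequalities of [16] with support $U$. They include all the inequalities on that support described by [16, Theorem 3.4].

**Remark 3.4** Generation by levels goes back to Lawler, Lenstra and Rinnooy Kan [12]. Eiter, Gottlob and Makino [6] combine it with a recursion on clause size, and injections like that of *Lemma 3.1(3)* are used by Khachiyan et al. [11]. The new ingredient is the relaxation $\mathcal V_i$, which leaves the support free and reproduces itself with a smaller right hand side.

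# 4 Procedures to generate all minimal valid inequalities

The following procedure lists $\mathcal G_h(A,k,\ell)$.

**Procedure** *GenTree*$(A,k,h,\ell)$

1. If $k\le0$, output $\ell$ and stop.
2. Compute $\mathcal G_0$. If $k=1$, output $\mathcal G_0$ and stop, since all the $\mathcal V_i$ then coincide.
3. Traverse the generator tree of depth $h$ depth first, and output the nodes of level $h$. At a node $\beta\in\mathcal G_{i-1}$ with $i\le h$, produce the candidates one at a time, using the calls *GenTree*$(A-i,k-s,i-1,\beta^s)$. Descend to a candidate if it lies in $\mathcal G_i$ and its parent is $\beta$.

**Theorem 4.1** *Fix $k\ge2$. Let $\ell\in\{0,\dots,k\}^n$ and $\mu=|\mathcal M_k^A(\ell)|$.*

1. *GenTree$(A,k,n,\ell)$ lists $\mathcal M_k^A(\ell)$ without repetition, in time $O(m^2n^{2k}\mu^{k-1})$ and in space polynomial in $m$ and $n$. For $k=2$ it has polynomial delay.*
2. *For every $p\ge1$, one can produce $\min(p,\mu)$ distinct members in time $O(m^2n^{2k}p^{k-1})$.*

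**Proof:** (1) Correctness follows from *Theorem 3.2* by induction on $k$. Applied along the chain of nested calls, that theorem also shows that every level of every call has at most $\mu$ nodes.

A call with right hand side $\kappa\ge2$ therefore makes at most $n\mu$ calls with each of the right hand sides $1,\dots,\kappa-1$. Let $c_\kappa$ be the largest number of calls with positive right hand side that it generates, itself included. Then

$$c_1=1,\qquad c_\kappa\le1+n\mu\,(c_1+\dots+c_{\kappa-1}),$$

so $c_k\le(n\mu+1)^{k-1}$. The same recursion with initial value 0 shows that at most $(n\mu+1)^{k-2}$ calls have right hand side at least 2.

A call with right hand side 1 returns at most $m$ vectors. A call with a larger right hand side returns at most $\mu$. Each node has at most two candidates not supplied by such calls. Hence $O(m(n\mu)^{k-1})$ candidates are examined in all.

A membership test in $\mathcal V_i$ costs $O(mn^k)$, and $O(n)$ tests decide minimality and find the parent. Step 2 costs $O(m^2n)$ per call. This gives the time bound.

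Each active call holds at most $n$ suspended subcalls, and the nesting depth is at most $k$, so the space is polynomial. For $k=2$ a node has at most $m+2$ candidates. As the tree has no dead ends, the delay is then polynomial.

(2) Store the nodes visited, and stop as soon as some call with right hand side at least 2 has visited $p$ nodes on one level. Up to that moment the estimate above holds with $p$ in place of $\mu$. If the procedure is never stopped, it lists everything.

Otherwise carry the $p$ nodes to the last level of their call by the maps $\beta\mapsto\beta^+$. Carry them from there into a level of the calling procedure by *Lemma 3.1(3)*, and repeat. All these maps are injective, so we end with $p$ distinct members of $\mathcal M_k^A(\ell)$. This takes $O(n)$ membership tests per member. ■

Filtering the list by *Lemma 2.3* gives, for full-dimensional $P_I(A)$, all facets in $\mathcal M_k^A$ in time polynomial in $m$, $n$ and $|\mathcal M_k^A|$.

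**Corollary 4.2** *For fixed $k$, one can decide in time polynomial in $m$ and $n$ whether every member of $\mathcal M_k^A$ is a sum of $k$ rows, repetitions allowed.*

**Proof:** There are at most $m^k$ such sums. Apply *Theorem 4.1(2)* with $p=m^k+1$ and inspect the output. ■

Let $I$ be the squarefree monomial ideal generated by the rows. Then $\mathcal M_k^A$ is the set of exponent vectors of the minimal generators of the symbolic power $I^{(k)}$; see [8]. So the corollary tests whether $I^{(k)}=I^k$. For $k=2$ such a test follows from Rinaldo, Terai and Yoshida [14, Theorem 4.3].

## 4.1 All right hand sides up to $k$

Let $k\ge2$, let $\beta$ be $k$-valid, and let $\gamma$ be $(k-1)$-valid. For $j\in N$ put

$$\beta*_j\gamma=(\beta-e_j)\vee(\gamma+e_j).$$

This vector is $k$-valid. A cover without $j$ receives weight at least $k$ from the first term, and a cover containing $j$ receives it from the second. This single operation produces everything.

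**Lemma 4.3** *Let $\mathcal L\subseteq\mathcal M_k^A$. Suppose that each of the following vectors is at least some member of $\mathcal L$:*

1. *$k\chi^R$, for every inclusionwise minimal row $R$;*
2. *$\beta*_j\gamma$, for all $\beta\in\mathcal L$, $\gamma\in\mathcal M^A_{k-1}$ and $j\in N$.*

*Then $\mathcal L=\mathcal M_k^A$.*

**Proof:** Let $\alpha\in\mathcal M_k^A$. Its support contains a minimal row, so some $\beta\in\mathcal L$ has $Sup(\beta)\subseteq Sup(\alpha)$. Choose such a $\beta$ with the least excess $\sum_j\max(\beta_j-\alpha_j,0)$.

Suppose $\beta_j>\alpha_j$ for some $j$. Then $\alpha_j\ge1$, and $\alpha-e_j$ is $(k-1)$-valid. Choose $\gamma\in\mathcal M_{k-1}^A$ with $\gamma\le\alpha-e_j$. Some $\beta'\in\mathcal L$ satisfies

$$\beta'\le\beta*_j\gamma\le(\beta-e_j)\vee\alpha.$$

Its support lies in $Sup(\alpha)$ and its excess is smaller, a contradiction. Hence $\beta\le\alpha$, and so $\beta=\alpha$. ■

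**Theorem 4.4** *Given $A$ and $k$, the sets $\mathcal M_1^A,\dots,\mathcal M_k^A$ can be listed with $O(m^2n+n^3\sigma^3)$ arithmetic operations, where $\sigma=\sum_{\kappa\le k}|\mathcal M_\kappa^A|$.*

**Proof:** The set $\mathcal M_1^A$ consists of the minimal rows. Let $\kappa\ge2$ and suppose $\mathcal M^A_{\kappa-1}$ is known.

A vector $\delta$ is $\kappa$-valid exactly when $\delta\ne\mathbf 0$ and $\delta-e_j$ is $(\kappa-1)$-valid for every $j\in Sup(\delta)$. Necessity is clear. For sufficiency, the condition makes every cover $C$ meet $Sup(\delta)$ in some $j$, and then $\delta(C)=(\delta-e_j)(C)+1\ge\kappa$. So validity can be tested in time $O(n^2\sigma)$ by comparison with $\mathcal M^A_{\kappa-1}$.

Start with $\mathcal L$ empty and examine each vector required by *Lemma 4.3* once. If it is above no member of $\mathcal L$, reduce it and add the result to $\mathcal L$. By the lemma, the process ends with $\mathcal L=\mathcal M_\kappa^A$.

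Over all $\kappa$, we examine $O(n\sigma^2)$ vectors at a cost of $O(n\sigma)$ each. We perform at most $\sigma$ reductions, each with $O(kn)$ validity tests. Since $k\le\sigma$, the bound follows. ■

**Remark 4.5** The validity test is the monomial case of the Zariski–Nagata description of symbolic powers, and a similar induction drives the constructions in [3]. Measuring progress towards an unknown target is the idea of proximity search [5].

**Remark 4.6** *Theorem 4.1* does not follow from *Theorem 4.4*, because $\mathcal M_3^A$ can be exponentially larger than $\mathcal M_4^A$. Take $r\ge3$ disjoint blocks $\{a_i,b_i,z_i,z_i'\}$. Let $A$ be the matrix whose minimal covers are the blocks and the triples meeting three different pairs $\{a_i,b_i\}$. Putting 1 on all $a_i,b_i$ and on one of $z_i,z_i'$ for each $i$ gives $2^r$ members of $\mathcal M_3^A$.

For a 4-valid $\alpha$, number the blocks so that $s_i=\min(\alpha_{a_i},\alpha_{b_i})$ is nondecreasing. Then $s_3\ge2$, and every block with $i\ge3$ can be lowered to $(s_3,s_3,0,0)$. Hence $|\mathcal M_4^A|=O(r^2)$.

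# 5 Complexity Results

## 5.1 Prescribed supports and facets

Saxena [16, Theorem 5.6] proved that a separation problem over the minimal inequalities with a given support is NP-complete. It is already hard to decide whether there is any such inequality.

**Theorem 5.1** *For fixed $k\ge3$, it is NP-complete to decide whether some member of $\mathcal M_k^A$ has support $N$.*

**Proof:** Membership in NP follows from *Section 2*. Given a CNF formula, take a column for each literal, a column $w_c$ for each clause $c$, and a set $Z$ of $k-2$ further columns. Let $Z'$ be $Z$ with one column removed. Call the following sets *basic*:

- $Z'\cup\{a,\bar a\}$, for each variable $a$;
- $Z\cup\{w_c,a\}$, for each literal $a$ of each clause $c$.

The rows are the complements of the sets of size at most $k$ that contain no basic set. A set of size at most $k$ is then a cover exactly when it contains a basic set. Thus $\alpha\ge\mathbf 1$ lies in $\mathcal M_k^A$ exactly when all basic sets have weight at least $k$ and every column lies in one of weight $k$.

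Given such an $\alpha$, the column $w_c$ forces $\alpha=1$ on $Z$ and on some literal of $c$. Then $\alpha_a+\alpha_{\bar a}\ge3$ for every variable. So the literals with coefficient 1 are consistent and satisfy the formula. Conversely, given a satisfying assignment, put 2 on the false literals and 1 elsewhere. ■

**Theorem 5.2** *For fixed $k\ge2$, it is NP-complete to decide whether a full-dimensional $P_I(A)$ has a facet $\alpha x\ge k$, with $\alpha\in\mathbb Z_+^n$, that is not a multiple of a row inequality. Hence the facets in $\mathcal M_k^A$ cannot be listed in output-polynomial time unless P = NP.*

**Proof:** Membership in NP follows from *Lemma 2.3*. The last assertion follows from the first, because a negative instance has at most $m$ such facets to list.

Take a 3-CNF formula with at least $2k$ clauses, and form $2k$ copies of it on disjoint variables. Let $V$ contain an element for every clause and for every occurrence of a literal. The columns are the elements of $V$, a column $y_v$ for each $v\in V$, a column $w_c$ for each clause, and a column $w_{ab}$ for each pair of opposite occurrences. The *base rows* are

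$$R_S=(V\setminus S)\cup\{y_v\mid v\in S\}\qquad(S\subseteq V,\ |S|=k-1).$$

The *test rows* are

$$\{w_c,c\},\quad\{w_c\}\cup\{\text{occurrences in }c\},\quad\{w_{ab},y_a\},\quad\{w_{ab},y_b\}.$$

Every row has at least two elements, so $P_I(A)$ is full-dimensional. The test rows form a totally unimodular matrix, being a direct sum of two-row blocks and the incidence matrix of a bipartite graph.

*Suppose the formula is satisfiable.* Let $T$ consist of all clauses and all true occurrences. Put $\alpha_v=1$ and $\alpha_{y_v}=k-1$ for $v\in T$. Put $\alpha_v=k$ for $v\in V\setminus T$, and $\alpha=0$ elsewhere.

The rows inside the support are the $R_S$ with $S\subseteq T$. A subset of the support of weight less than $k$ is either a single $y_v$ or at most $k-1$ elements of $T$, so $\alpha$ is $k$-valid. The $k$-subsets of $T$, the pairs $\{v,y_v\}$ with $v\in T$, and the singletons in $V\setminus T$ are tight. They give condition 1 of *Lemma 2.3*. For condition 2 use the following tight sets, each of which meets all base rows:

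- for $y_v$, any $k$-subset of $T$;
- for $w_c$, a $k$-subset of $T$ containing $c$ and a true occurrence in $c$;
- for $w_{ab}$ with $a$ true, the pair $\{a,y_a\}$.

Thus $\alpha x\ge k$ defines a facet, and it is not a multiple of a row inequality.

*Conversely, let $\alpha x\ge k$ be such a facet,* with support $U$. If $U$ contained no base row, the inequality would be valid for the test rows alone. By total unimodularity it would be valid for the linear relaxation. It would then define a facet of that relaxation and be a multiple of a row inequality. So $U$ contains a base row, and $|V\setminus U|\le k-1$.

A tight set has at most $k$ elements and meets all rows inside $U$, so at most $k$ copies have a test row inside $U$. Fix a copy that has no test row inside $U$ and has all its elements of $V$ in $U$. Put $T=\{v\in V\mid y_v\in U\}$.

By validity, each element of a tight set $C$ has a *private row*, that is, a row inside $U$ meeting $C$ in that element only. For a column of the fixed copy, this is a base row.

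Let $c$ be a clause of the copy. The facet is not $x_{w_c}\le1$, so some cover of weight $k$ omits $w_c$. Its trace on $U$ is a tight set containing $c$ and an occurrence $a$ in $c$. The private row of $c$ omits $a$ and so contains $y_a$. Hence $a\in T$, and by symmetry $c\in T$. In particular $|T|\ge2k$.

Suppose that two opposite occurrences $a,b$ of the copy lie in $T$. A cover of weight $k$ omitting $w_{ab}$ gives a tight set $C$ containing $y_a$ and $y_b$. The private row of $y_b$ omits $y_a$ and so contains $a$. Hence $a\notin C$. Let $R_S$ be the private row of $y_a$. Since $|S|+|C|<2k$, there is a $v\in T\setminus S$ with $y_v\notin C$. Then $R_{(S\setminus\{a\})\cup\{v\}}$ lies inside $U$ and avoids $C$, a contradiction.

So the occurrences of this copy that lie in $T$ are consistent and satisfy every clause. ■

## 5.2 The exponent $k-1$

Conditional lower bounds have recently been proved for listing minimal transversals. Mary [13], following a result of Kobayashi, Kurita and Wasa for general hypergraphs, shows that SETH excludes polynomial delay for edges of size at most $r$, for each $r\ge4$. The next theorem is a bound of the same kind for our problem.

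**Theorem 5.3** *Assume SETH, and fix $k\ge3$ and $\varepsilon>0$. No algorithm lists $\mathcal M_k^A(\ell)$, for all $A$ and all $\ell\in\{0,1\}^n$, in time $(mn)^{O(1)}\mu^{k-1-\varepsilon}$, where $\mu=|\mathcal M_k^A(\ell)|$. For $k=3$ this holds even if $\ell=\mathbf 0$.*

**Proof:** Put $d=k-1$ and assume $\varepsilon<1$. We use the sparsification lemma [9, 10]. For fixed $w$ and $\eta>0$, it writes a $w$-CNF on $\nu$ variables, in time $2^{\eta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\eta\nu}$ $w$-CNFs in which every variable occurs $O(1)$ times.

Let $\Phi$ be one of these formulas, with $\nu$ large, and put $t=\lceil\sqrt\nu\,\rceil$. After adding dummy variables, split the variables into $t$ *bundles* of size $t$. A clause shares a bundle with $O(t)$ other clauses. Greedy colouring therefore splits the clauses into $O(t)$ *groups* such that no two clauses of a group touch the same bundle. A group has at most $t$ clauses. Number the bundles and groups together by $V=[L]$, where $L=O(t)$.

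**Claim 5.4** *There is a set $F$ of $2^t$ functions from $V$ to a set of size $q=2^{(1/d+o(1))t}$ such that two distinct members agree on at most $d-1$ points. If $d=2$, any three members that pairwise agree somewhere all agree at one point.*

**Proof:** We use Behrend's sphere argument [2]. Let $D=\lceil\sqrt t\,\rceil$, and let $B$ be the least integer with $B^{dD-2}\ge D2^t$. Consider the $B^{dD}$ polynomials of degree $d-1$ with coefficients in $[B]^D$. The norm of the leading coefficient takes at most $DB^2$ values, so we can choose $2^t$ polynomials for which it is the same. Their values on $V$ lie in $[dBL^d]^D$, which has the required size. The degree bounds the number of agreements.

Let $d=2$, and let $f_r(v)=a_r+vb_r$, for $r=1,2,3$, be distinct members. Suppose that for each $r$ the two members other than $f_r$ agree at $v_r$. Then the $b_r$ are distinct, and

$$(v_3-v_2)b_1+(v_1-v_3)b_2+(v_2-v_1)b_3=0.$$

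Three distinct points of a sphere are affinely independent, so $v_1=v_2=v_3$. ■

*The matrix.* Identify $F$ with the truth assignments of each bundle. The columns are $V$ and $Y=\bigcup_iY_i$, where $Y_i=\{y_{i,f}\mid f\in F\}$ for each bundle $i$. A set $\{y_{i,f}\mid f(v)=b\}$ is a *line*, and $Y(i,v,b)$ denotes its complement in $Y_i$. For a clause $K$, let $Y(K)$ consist of the $y_{i,f}$ such that assigning $f$ to bundle $i$ makes a literal of $K$ true.

For each $d$-subset $X$ of $V$, let $\mathcal W_X$ consist of

- the *clause sets* $Y(K)$, for the clauses $K$ of the groups in $X$;
- the *line sets* $\bigcup_iY(i,v_i,b_i)$, where $i$ runs through the bundles in $X$, for all choices of points $v_i\in V\setminus X$ and values $b_i$. The union is empty if $X$ contains no bundle.

The rows of $A$ are the sets $V\setminus X'$ with $X'\subseteq V$ and $|X'|=d-1$, and the sets $(V\setminus X)\cup W$ with $W\in\mathcal W_X$. Thus $m,n\le2^{O(t)}$, and $A$ can be built in time $2^{O(t)}$.

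A set $C$ is a cover exactly when either $|C\cap V|\ge k$, or $C\cap V$ is a $d$-set $X$ and $C$ meets every member of $\mathcal W_X$. Hence $\alpha$ is $k$-valid exactly when

$$\text{all $k$-subsets of $V$ have weight at least $k$, and $\alpha|_Y$ is $(k-\alpha(X))$-valid for each $\mathcal W_X$.}\tag{5.1}$$

Let $\alpha\ge\chi^V$ have support $U$. Call $c\in V$ *released* if $\alpha_c\ge2$, or if $c$ is a group containing a clause $K$ with $Y(K)\subseteq U$. Let $Z$ be the set of released points. For a bundle $i$ put $S_i=\{f\mid y_{i,f}\notin U\}$, and let $Q_i$ be the set of points at which all members of $S_i$ agree. Either $|S_i|\le1$ and $Q_i=V$, or $|Q_i|\le d-1$. By (5.1), $\alpha$ is $k$-valid exactly when

$$Q_i\not\subseteq X\quad\text{for every $d$-set }X\subseteq V\setminus Z\text{ and every bundle }i\in X.\tag{5.2}$$

Call a $k$-valid $\alpha\ge\chi^V$ a *witness* if $Z$ is empty.

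**Claim 5.5** *If there is a witness, then $\Phi$ is satisfiable. If $\Phi$ is satisfiable, then some witness lies in both $\mathcal M_k^A$ and $\mathcal M_k^A(\chi^V)$.*

**Proof:** For a witness, (5.2) gives $|S_i|\le1$ for all $i$. Choose an assignment $(f_i)$ with $S_i\subseteq\{f_i\}$. No $Y(K)$ lies inside $U$, so this assignment satisfies every clause.

Conversely, let $(f_i)$ satisfy $\Phi$. Put 0 on the columns $y_{i,f_i}$ and 1 elsewhere. This is a witness. By (5.1), a member of $\mathcal M_k^A$ below it still equals 1 on $V$, and so is also a witness. ■

**Claim 5.6** *At most $2^{(1/d+o(1))\nu}$ members of $\mathcal M_k^A(\chi^V)$ are not witnesses.*

**Proof:** Let $\alpha$ be such a member, so that $Z$ is nonempty. For each $c\in Z$ record one reason for its release: either $\alpha_c\ge2$, or a clause $K$.

If $|V\setminus Z|\ge d$, record also, for each bundle $i\notin Z$, a point $v_i\in Q_i\cap Z$ and a value $b_i$ with $Y(i,v_i,b_i)\subseteq U$. Such a point exists. Otherwise $Q_i\ne V$, so $Q_i\cup\{i\}$ lies in a $d$-subset of $V\setminus Z$, contrary to (5.2).

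Consider the least vector above $\chi^V$ that has the recorded reasons and contains the recorded sets in its support. It is at most $\alpha$ and satisfies (5.2), so it equals $\alpha$. The number of records is at most $(t+2)^L(Lq+1)^t=2^{(1/d+o(1))\nu}$. ■

To treat $\ell=\mathbf 0$ we must also count the inequalities that vanish somewhere on $V$. In the next two claims $k=3$, so two distinct lines share at most one column. A union of sets $Y(i,v,b)$ within one bundle therefore has at most $Lq+2^t+2=2^{O(t)}$ possible values.

**Claim 5.7** *For $\kappa\le3$, each $\mathcal W_X$ has at most $2^{O(t)}$ minimal $\kappa$-valid vectors.*

**Proof:** If $X$ consists of two groups, then $\mathcal W_X$ contains the empty set and the only such vector is zero. Otherwise there are at most $t$ clause sets, and no two of them meet the same $Y_i$. So the members of $\mathcal W_X$ have $2^{O(t)}$ distinct unions. The case $\kappa\le1$ is trivial, and *Lemma 2.2* settles $\kappa=2$. For $\kappa=3$, the same lemma leaves us to count the sets $J_1$ for a fixed support $U$.

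Call two columns *compatible* if some member of $\mathcal W_X$ inside $U$ avoids both. Outside the bundles of $X$, the columns of any one clause set are identical. By maximality, $J_1$ has at most $2^t$ possible traces there.

Now let $i\in X$ be a bundle. Let $E$ consist of the columns of $Y_i$ that lie in every clause set of $\mathcal W_X$ contained in $U$. Among the members inside $U$, only line sets can avoid a column of $E$.

Suppose $J_1$ contains two columns $y,y'\in E$. A line set inside $U$ avoids both, by means of a line $\Lambda$ of $Y_i$. Every other column of $J_1\cap Y_i$ shares a line with $y$ and a line with $y'$, so it lies on $\Lambda$ by *Claim 5.4*. Each column of $J_1\setminus Y_i$ is avoided together with $y$ by a line set inside $U$, and we may replace the line of that set in bundle $i$ by $\Lambda$. So every column of $\Lambda\cap U$ is compatible with all of $J_1$. Maximality gives $J_1\cap Y_i=\Lambda\cap U$.

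Otherwise $J_1\cap E$ has at most $2^t+1$ possible values. If $E\ne Y_i$, then $i$ is the only bundle in $X$, and a single clause set inside $U$ avoids all of $Y_i\setminus E$. By maximality, $J_1\cap(Y_i\setminus E)$ is then determined by the rest of $J_1$.

In both cases the bundle contributes $2^{O(t)}$ choices. ■

**Claim 5.8** *At most $2^{(1/2+o(1))\nu}$ members of $\mathcal M_3^A$ vanish somewhere on $V$.*

**Proof:** There are at most $4^L$ choices for $\alpha|_V$. Fix one with $\alpha_p=0$, and let $c_0$ minimize $\alpha$ on $V\setminus\{p\}$. Every triple in $V$ has weight at least 3. Hence every pair of weight less than 3 contains $p$, and every such pair other than $\{p,c_0\}$ has weight 2.

By (5.1) and minimality, $\alpha|_Y=\gamma\vee\chi^W$. Here $\gamma$ is one of the vectors counted in *Claim 5.7* for $X=\{p,c_0\}$, and $W$ is a union of at most one member of each $\mathcal W_{\{p,c\}}$. The set $W$ is described by at most one clause for each $c$, at most one line in each bundle other than $p$, and, if $p$ is a bundle, a union of sets $Y(p,v,b)$. This leaves at most $(2t+1)^L(Lq+1)^t\,2^{O(t)}$ possibilities, which gives the bound. ■

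Suppose now that the algorithm excluded by the theorem exists. Run it on $A$ with $\ell=\chi^V$, or with $\ell=\mathbf 0$ for the last assertion. If $\Phi$ is unsatisfiable, *Claims 5.5, 5.6* and *5.8* give $\mu\le2^{(1/d+o(1))\nu}$. The algorithm then halts within $2^{(1-\varepsilon/d+o(1))\nu}$ steps.

Allow it $2^{(1-\varepsilon/(2d))\nu}$ steps. For large $\nu$, the formula $\Phi$ is satisfiable exactly when the algorithm fails to halt or outputs a witness. With $\eta=\varepsilon/(4d)$, this solves $w$-SAT in time $2^{(1-\varepsilon/(4d))\nu}\nu^{O(1)}$ for every $w$, contradicting SETH. ■

**Remark 5.9** The family $\mathcal M_2^A$ of Balas and Ng can be listed with polynomial delay. Saxena's family $\mathcal M_3^A$ can be listed in time quadratic in its size, up to a factor polynomial in $m$ and $n$. Under SETH no smaller exponent is possible, so polynomial delay is lost exactly in passing from right hand side 2 to right hand side 3.
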